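# A feasible direction interior point algorithm for nonlinear semidefinite programming with KKT accumulation points under Robinson's condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We modify the feasible direction interior point algorithm of Aroztegui, Herskovits, Roche and Bazán. An iteration still consists of two linear systems with one matrix and a line search. The iterates are strictly feasible and the objective decreases. For $C^1$ data and suitably bounded scaling matrices, every accumulation point at which Robinson's condition holds is a Karush-Kuhn-Tucker (KKT) point. Nondegeneracy, commutativity and a positive lower bound on the dual matrix are not needed. With an explicit rule for the dual matrix, every accumulation point satisfies a sequential KKT condition without any constraint qualification. If, in addition, the derivatives are locally Lipschitz and Robinson's condition holds on a compact level set, this rule gives an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations, and the whole sequence converges for analytic or semialgebraic data. A convex example shows that the original algorithm can converge to a non-KKT point.

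**Keywords** nonlinear semidefinite programming, feasible directions, interior-point methods, global convergence, iteration complexity.

## 1 Introduction

We consider the nonlinear semidefinite program

$$\min_x f(x)\ \text{ s.t. }\ x\in\mathbb R^n \text{ and } G(x)\preccurlyeq 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\to\mathbb S^m$ are continuously differentiable and $\mathbb S^m$ is the space of symmetric $m\times m$ matrices. The feasible set is $\Omega$, and we suppose that a point of $\Omega^\circ=\{x: G(x)\prec0\}$ is known. Methods that remain in $\Omega^\circ$ and reduce $f$ at every step are useful in structural design, where each iterate is then an admissible and improved structure.

For scalar constraints, such methods include the Feasible Direction Interior Point Algorithm (FDIPA) of Herskovits [11] and the algorithms of Panier, Tits and Herskovits [15] and of Bakhtiari and Tits [6]. Their analyses use linear independence of the active gradients.

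Aroztegui, Herskovits, Roche and Bazán [4] extended FDIPA to (1). Their main result [4, Theorem 2] states that accumulation points are *stationary*: the KKT equations hold, but the multiplier need not be positive semidefinite. The proof uses nondegeneracy, Lipschitz derivatives and a compact level set. It also requires a uniformly positive definite dual matrix that commutes with $G(x)$. The method was developed further in [16]. Canelas, Carrasco and López [9] obtained stationarity for second-order cone constraints, and Li, Yang and Jian [13] studied a related method with a penalty merit function.

Other classes of methods have stronger guarantees. The barrier method of Yamashita, Yabe and Harada [22] finds KKT points. Augmented Lagrangian and barrier methods satisfy sequential optimality conditions without constraint qualifications [1], [2]. These results concern outer iterates, each obtained by solving a nonlinear subproblem, and $f$ need not decrease.

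Iteration bounds for barrier methods with second derivatives appear in [12] for scalar constraints and in [3] for matrix constraints. For scalar constraints, feasible methods that solve a constrained convex subproblem at each step attain the order $O(\varepsilon^{-2})$ [8]. Xu, Pong and Sze [20] give a feasible smoothing method with simple subproblems for conic constraints. They prove complexity bounds under Robinson's condition, and convergence of the whole sequence in the convex case. A related smoothing method has the bound $O(\varepsilon^{-3})$ [21]. See [19] for Kurdyka-Łojasiewicz analyses of related methods.

Here we keep the structure of [4] and change the second right-hand side, the deflection parameter and the line search. We also supply a form of the linear systems for noncommuting dual matrices. Under the boundedness Assumptions 2 and 3 below, we prove the following.

- Every accumulation point satisfying Robinson's condition is a KKT point (Theorem 1). The data need only be $C^1$. Stationary points may be degenerate and nonisolated.
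- With an explicit dual update, Rule 1, every accumulation point satisfies the trace-AKKT condition of [2], with no constraint qualification (Corollary 1).
- With Rule 1, locally Lipschitz derivatives and Robinson's condition on a compact level set, an $\varepsilon$-KKT pair is computed in $O(\varepsilon^{-2})$ iterations (Theorem 2). Under the same hypotheses, the whole sequence converges for analytic or semialgebraic data, and the objective error is $O(1/k)$ for convex problems (Theorem 3).

To our knowledge, none of these properties was known for an algorithm of the FDIPA family applied to (1). Some modification is unavoidable: by Proposition 3, "stationary" cannot be replaced by "KKT" in [4, Theorem 2].

Two ingredients have clear precedents. Combining normalized gradients of the objective and of a barrier is an idea of Chen, Chen and Bletzinger [10], who work in the Euclidean metric. Our centrality test and barrier estimates are of the kind used in path-following methods [12], [14]. The new arguments are in Propositions 1 and 2.

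Section 2 contains notation and two lemmas. The algorithm is described in Section 3 and its global convergence is proved in Section 4. Section 5 treats Rule 1 and the quantitative results, Section 6 gives the example, and Section 7 concludes.

## 2 Notation and basic concepts

### 2.1 Notation

We use the Euclidean norm on $\mathbb R^n$ and the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$, with its norm, on $\mathbb S^m$. For $P,Q\in\mathbb S^m$, the symmetric Kronecker product is the operator $(P\circledast Q)Y=\frac12(PYQ+QYP)$ on $\mathbb S^m$.

At a point $x$ we write $S=-G(x)$ and $A=DG(x)$. The adjoint of $A$ is $A^*$ and its operator norm is $\|A\|$. On $\Omega^\circ$ we define

$$b(x)=-\log\det S,\qquad \ell(x)=\max\{1,b(x)\},\qquad s(x)=\frac1{\operatorname{tr}S^{-1}}. \tag{2}$$

Then $\nabla b=A^*S^{-1}$ and $S\succcurlyeq sI$. The Lagrangian is $L(x,Z)=f(x)+\langle Z,G(x)\rangle$. For $x\in\Omega$ and $Z\succcurlyeq0$, the KKT residual is

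$$R(x,Z)=\|\nabla f(x)+A^*Z\|^2+\langle Z,S\rangle. \tag{3}$$

The letters $c$ and $C$ denote positive constants that do not depend on the iteration. They may change from line to line.

### 2.2 Definitions

**Definition 1** A point $x\in\Omega$ is a *KKT point* if $R(x,Z)=0$ for some $Z\succcurlyeq0$. Equivalently, $\nabla_xL(x,Z)=0$ and $ZG(x)=0$.

**Definition 2** ([2]) A point $x\in\Omega$ is a *trace-AKKT point* if there are $x^k\to x$ and $Z^k\succcurlyeq0$ with $\nabla_xL(x^k,Z^k)\to0$ and $\langle Z^k,G(x^k)\rangle\to0$.

**Definition 3** *Robinson's condition* holds at $x\in\Omega$ if $G(x)+DG(x)h\prec0$ for some $h\in\mathbb R^n$.

The stationary points of [4] are by definition regular, that is, nondegenerate. This means that $h\mapsto E_0^\top(Ah)E_0$ is onto the symmetric matrices, where the columns of $E_0$ form an orthonormal basis of $\ker G(x)$. Regularity implies Robinson's condition: take a small positive multiple of an $h$ with $E_0^\top(Ah)E_0=-I$. The converse fails, for instance when an active diagonal block is repeated.

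### 2.3 Some technical results

The first lemma is a standard consequence of Robinson's condition.

**Lemma 1** *Let Robinson's condition hold at every point of a compact subset of $\Omega$. There are $\kappa>0$ and a neighborhood $V$ of this subset such that*

$$\operatorname{tr}Z\le\kappa\big(\|\nabla f(x)\|+R(x,Z)^{1/2}+R(x,Z)\big)\quad\text{for } x\in V\cap\Omega,\ Z\succcurlyeq0, \tag{4}$$

$$\|\nabla b(x)\|\ge\frac1{2\kappa s(x)}\quad\text{for } x\in V\cap\Omega^\circ \text{ with } s(x)\le s_0:=\frac1{2m\kappa}. \tag{5}$$

*Proof* Near each point of the subset, $G(x)+DG(x)h\preccurlyeq-\alpha I$ for some fixed $h$ and $\alpha>0$. Taking the inner product with $Z$ gives $\alpha\operatorname{tr}Z\le\langle Z,S\rangle+\|h\|\|A^*Z\|$. A finite covering yields

$$\operatorname{tr}Z\le\kappa(\|A^*Z\|+\langle Z,S\rangle),$$

which implies (4). With $Z=S^{-1}$ it reads $1/s\le\kappa(\|\nabla b\|+m)$, which implies (5). □

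For $S,\Lambda\succ0$, let $H$ be either of the operators

$$H=(\Lambda\circledast I)^{-1}(S\circledast I)\quad(\text{allowed if }\Lambda S=S\Lambda),\qquad H=S\circledast\Lambda^{-1}. \tag{6}$$

The first is the one used in [4]. The second is the dual HKM scaling of linear semidefinite programming, see [18].

**Lemma 2** *Let $\gamma=\langle\Lambda,S\rangle$. The operator $H$ is self-adjoint, $H(S^{-1})=\Lambda^{-1}$, and for all $Y\in\mathbb S^m$*

$$\langle Y,HY\rangle\ge\frac{s}{\|\Lambda\|}\|Y\|^2,\qquad \langle Y,HY\rangle\ge\frac1\gamma\|S^{1/2}YS^{1/2}\|^2. \tag{7}$$

*If $\Lambda=\mu S^{-1}$, both choices give $HY=SYS/\mu$.*

*Proof* The matrix $S^{1/2}\Lambda S^{1/2}\succ0$ has trace $\gamma$, so $\Lambda\preccurlyeq\gamma S^{-1}$.

For the first choice, take a common orthonormal eigenbasis of $S$ and $\Lambda$, with eigenvalues $s_i$ and $\lambda_i$. Then $H$ multiplies the $(i,j)$ entry by $(s_i+s_j)/(\lambda_i+\lambda_j)$. This factor is at least $s/\|\Lambda\|$ and at least $s_is_j/\gamma$. It equals $s_is_j/\mu$ if $\lambda_i=\mu/s_i$.

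For the second choice, $\langle X,HY\rangle=\operatorname{tr}(XSY\Lambda^{-1})$ is symmetric in $X$ and $Y$. Since $YSY\succcurlyeq0$, (7) follows from $\Lambda^{-1}\succcurlyeq I/\|\Lambda\|$ and $\Lambda^{-1}\succcurlyeq S/\gamma$. The remaining identities follow by substitution. □

## 3 Description of the algorithm

At the iterate $x=x^k\in\Omega^\circ$ we choose positive definite matrices $B=B^k\in\mathbb S^n$ and $\Lambda=\Lambda^k\in\mathbb S^m$. The following assumptions hold throughout.

**Assumption 1** The functions $f$ and $G$ are $C^1$, and $x^0\in\Omega^\circ$.

**Assumption 2** There are $\sigma_1,\sigma_2>0$ with $\sigma_1I\preccurlyeq B^k\preccurlyeq\sigma_2I$ for all $k$.

**Assumption 3** For each bounded set $U$, the matrices $\Lambda^k$ with $x^k\in U$ form a bounded set.

We solve two linear systems with the same matrix:

$$Bd_0+A^*\Lambda_0=-\nabla f,\qquad Ad_0-H\Lambda_0=0, \tag{8}$$

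$$Bd_1+A^*\Lambda_1=0,\qquad Ad_1-H\Lambda_1=-\Lambda^{-1}. \tag{9}$$

With the first choice in (6), these are the systems of [4], except that $-\Lambda^{-1}$ replaces $-I$ in (9).

By Lemma 2, the second equations give $\Lambda_0=H^{-1}Ad_0$ and $\Lambda_1=S^{-1}+H^{-1}Ad_1$. The systems therefore reduce to

$$Md_0=-\nabla f,\qquad Md_1=-\nabla b,\qquad M=B+A^*H^{-1}A. \tag{10}$$

They are uniquely solvable, because (7) gives

$$\sigma_1I\preccurlyeq M\preccurlyeq\big(\sigma_2+\|A\|^2\|\Lambda\|/s\big)I. \tag{11}$$

Write $\|h\|_M^2=h^\top Mh$ and

$$\delta=-d_0^\top\nabla f=\|d_0\|_M^2,\qquad \beta=-d_1^\top\nabla b=\|d_1\|_M^2.$$

For $d=d_0+\rho d_1$, expanding $\|d\|_M^2$ shows that

$$-d^\top\nabla f=\tfrac12\big(\|d\|_M^2+\delta-\rho^2\beta\big),\qquad -\rho\,d^\top\nabla b=\tfrac12\big(\|d\|_M^2-\delta+\rho^2\beta\big). \tag{12}$$

Thus, if $\rho>0$, $\rho^2\beta=\delta$ and $d\ne0$, then $d$ is a descent direction for both $f$ and $b$. We cap this value of $\rho$ and set

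$$\hat\rho=\min\Big\{\frac1{\ell(x)},\sqrt{\delta/\beta}\Big\},\qquad \hat d=d_0+\hat\rho d_1,\qquad \hat\Lambda=\Lambda_0+\hat\rho\Lambda_1, \tag{13}$$

where $\sqrt{\delta/\beta}=+\infty$ if $\beta=0$. The iteration is called *central* if

$$\hat d^\top B\hat d\le\hat\rho\qquad\text{and}\qquad 0\preccurlyeq\hat\Lambda\preccurlyeq2\hat\rho S^{-1}. \tag{14}$$

In a central iteration the multiplier estimate has the right sign. We then reduce the deflection, which lets the iterates approach the boundary.

### 3.1 The statement of the algorithm

**Parameters.** $\xi,\eta,\nu\in(0,1)$.

**Initial data.** $x=x^0\in\Omega^\circ$.

**Step 1.** *Search direction.*

(i) If $\nabla f(x)=0$, set $Z=0$, $r=0$ and stop.

(ii) Choose $B$, $\Lambda$ and $H$, solve (8) and (9), and compute (13).

(iii) If (14) holds, set $\rho=(1-\xi)\hat\rho$. Otherwise set $\rho=\hat\rho$. Put $d=d_0+\rho d_1$.

(iv) Among the positive semidefinite members of $\{0,\hat\rho S^{-1},\hat\Lambda\}$, let $Z$ be one with least residual. Put $r=R(x,Z)$.

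**Step 2.** *Line search.* Let $t$ be the largest number in $\{1,\nu,\nu^2,\dots\}$ satisfying

$$G(x+td)\prec0,\qquad f(x+td)\le f(x)+\eta t\,d^\top\nabla f(x), \tag{15}$$

$$b(x+td)\le b(x)+t\,d^\top\nabla b(x)+\frac{t\|d\|_M^2}{4\rho}. \tag{16}$$

**Step 3.** *Update.* Replace $x$ by $x^+=x+td$ and return to Step 1. □

## 4 Global convergence

If the algorithm stops, it does so at a KKT point with zero multiplier. We therefore consider iterations with $\nabla f(x)\ne0$. For these, $\delta$, $\hat\rho$ and $r$ are positive. We write

$$N=\|\hat d\|_M,\qquad \Delta=f(x)-f(x^+),$$

and add the index $k$ when needed. Note that $r\le R(x,0)=\|\nabla f(x)\|^2$.

We first show that the algorithm is well defined. We then treat accumulation points in $\Omega^\circ$, and finally those at which $G$ is singular.

**Lemma 3**

*(i) In a central iteration, $r\le(\sigma_2+2m)\hat\rho$.*

*(ii) If $\gamma N^2\le\hat\rho^2$, then $r\le\sigma_2N^2+2m\hat\rho$.*

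*(iii) In a noncentral iteration, $N^2>\min\{\hat\rho,\hat\rho^2/\gamma\}$.*

*Proof* By (8) and (9), $\nabla_xL(x,\hat\Lambda)=-B\hat d$. So the second condition in (14) implies

$$r\le R(x,\hat\Lambda)\le\sigma_2\hat d^\top B\hat d+2m\hat\rho.$$

This proves (i). Next let $Y=\hat\Lambda-\hat\rho S^{-1}=H^{-1}A\hat d$, so that $N^2=\hat d^\top B\hat d+\langle Y,HY\rangle$. If $\gamma N^2\le\hat\rho^2$, then (7) gives

$$\|S^{1/2}\hat\Lambda S^{1/2}-\hat\rho I\|\le\hat\rho.$$

Hence the second condition in (14) holds, and (ii) follows. If also $N^2\le\hat\rho$, the iteration is central. This proves (iii). □

**Lemma 4** *We have $0<\|d\|_M\le2\sqrt\delta$, and $\|d\|_M\ge\xi\sqrt\delta$ in a central iteration. The line search is finite, and*

$$\Delta\ge\tfrac12\eta t\|d\|_M^2\ge\tfrac12\eta\sigma_1\|x^+-x\|^2,\qquad b(x^+)-b(x)\le\frac{\Delta}{\eta\rho}. \tag{17}$$

*In a noncentral iteration,*

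$$b(x^+)-b(x)\le-\frac{tN^2}{4\hat\rho}+\frac{\ell(x)\Delta}{\eta}, \tag{18}$$

*and the last term can be omitted if $\hat\rho^2\beta=\delta$.*

*Proof* The bounds on $\|d\|_M$ follow from $\|\hat\rho d_1\|_M\le\sqrt\delta$, the triangle inequality and Lemma 3(iii). Since $\rho^2\beta\le\delta$, (12) gives $d^\top\nabla f<0$. By differentiability, (15) and (16) hold for all small $t>0$.

Substituting (12) into (15) and (16), we obtain

$$\Delta\ge\frac{\eta t}2\big(\|d\|_M^2+\delta-\rho^2\beta\big),\qquad b(x^+)-b(x)\le-\frac{t\|d\|_M^2}{4\rho}+\frac{t(\delta-\rho^2\beta)}{2\rho}.$$

The last term is at most $\Delta/(\eta\rho)$. As $t\le1$, this gives (17). In a noncentral iteration, either that term vanishes or $\rho=1/\ell(x)$. This gives (18). □

Suppose that $\{x^k\}$ has an accumulation point $x^*$. Then $f(x^k)$ decreases to $f(x^*)$, and by (17),

$$\sum_k\Delta_k<\infty,\qquad \|x^{k+1}-x^k\|\to0. \tag{19}$$

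**Lemma 5** *If an accumulation point $\bar x$ belongs to $\Omega^\circ$, then $\nabla f(\bar x)=0$.*

*Proof* Suppose not, and consider the tail of a subsequence converging to $\bar x$. By (11), $\delta\ge c$. The quantities $\beta$, $\ell$, $\gamma$ and $\|d\|$ are bounded. Hence $c\le\hat\rho\le1$, and Lemmas 3(iii) and 4 give $\|d\|_M\ge c$.

The gradients of $f$ and $b$ are uniformly continuous on a closed ball about $\bar x$ contained in $\Omega^\circ$. Their first-order Taylor remainders along $td$ are therefore $o(t)$, uniformly on the subsequence. The remainders allowed by (15) and (16) are at least $\frac12(1-\eta)t\|d\|_M^2$ and $\frac14t\|d\|_M^2$. So the accepted steps satisfy $t\ge c$. Then $\Delta\ge c$, contradicting (19). □

For a general accumulation point $x^*$ we use either of two hypotheses:

**(a)** Robinson's condition holds at $x^*$.

**(b)** The ratios $\gamma_k/s_k$ are bounded over the iterates in some neighborhood of $x^*$.

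Hypothesis (b) concerns only the choice of $\Lambda$. We also need the function

$$\psi(x)=(\det S(x))^{1/(2m)}.$$

It is continuous on $\Omega$, and $\psi=e^{-b/(2m)}\ge\sqrt s$ on $\Omega^\circ$. The next result shows that, if the residual stays away from zero near $x^*$, then the iterates can move there only by increasing $\psi$ or decreasing $f$.

**Proposition 1** *Let $x^*$ be an accumulation point satisfying (a) or (b). Suppose that no subsequence satisfies both $x^k\to x^*$ and $r_k\to0$. Then $\psi(x^*)=0$. Moreover, there is a closed ball $U$ centered at $x^*$, on which $\nabla f$ does not vanish, such that for all large $k$ with $x^k\in U$,*

$$b(x^k)\ge1,\qquad b(x^{k+1})\le(1+\Delta_k/\eta)\,b(x^k), \tag{20}$$

$$c\|x^{k+1}-x^k\|\le\psi(x^{k+1})-\psi(x^k)+(1+1/\eta)\Delta_k. \tag{21}$$

*Proof* There are $\epsilon>0$ and a closed ball $U$ centered at $x^*$ such that $r_k\ge\epsilon$ for all large $k$ with $x^k\in U$. We consider only these iterations. Since $r\le\|\nabla f\|^2$, we have $\nabla f(x^*)\ne0$. Lemma 5 then gives $\psi(x^*)=0$.

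Consequently $b(x)\to\infty$ and $s(x)\to0$ as $x\to x^*$ in $\Omega^\circ$. Shrink $U$ so that $\nabla f\ne0$ on $U$ and

$$b\ge1,\qquad (\sigma_2+2m)/b\le\epsilon/2\qquad\text{on }U\cap\Omega^\circ.$$

Under (a), arrange also that the bound (5) holds throughout $U\cap\Omega^\circ$. Under (b), arrange that $\gamma\le Cs$ for the iterates in $U$.

Because $\hat\rho\le1/b$, Lemma 3(i) shows that the iterations considered are noncentral. Thus (18) gives (20). We claim that

$$N\ge c\min\{1,\hat\rho/\sqrt s\}. \tag{22}$$

Assume (a), and let $q=\nabla f+\hat\rho\nabla b=-M\hat d$. From

$$\epsilon\le R(x,\hat\rho S^{-1})=\|q\|^2+m\hat\rho$$

we get $\|q\|^2\ge\epsilon/2$. Since $\nabla f$ is bounded on $U$, (5) gives

$$\frac{\hat\rho}{2\kappa s}\le\|q\|+\|\nabla f\|\le C\|q\|.$$

By (11), $M\preccurlyeq(C/s)I$. Hence $N^2=q^\top M^{-1}q\ge cs\|q\|^2\ge c\hat\rho^2/s$.

Assume (b). If $\gamma N^2>\hat\rho^2$, then $N^2\ge c\hat\rho^2/s$. Otherwise Lemma 3(ii) gives $\sigma_2N^2\ge\epsilon/2$. This proves (22).

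Finally we use the convexity of the exponential, (18), $\psi\ge\sqrt s$ and $b\psi\le2m$:

$$\psi(x^+)-\psi(x)\ge-\frac{\psi(x)}{2m}\big(b(x^+)-b(x)\big)\ge\frac{t\sqrt s\,N^2}{8m\hat\rho}-\frac\Delta\eta.$$

Together with (17), this gives

$$\psi(x^+)-\psi(x)+\Big(1+\frac1\eta\Big)\Delta\ge tN\Big(\frac{\sqrt s\,N}{8m\hat\rho}+\frac{\eta N}2\Big).$$

By (22), the last factor is at least $c$. Since $tN\ge\sqrt{\sigma_1}\|x^+-x\|$, we obtain (21). □

**Theorem 1** *Let Assumptions 1–3 hold, and let $x^*$ be an accumulation point of $\{x^k\}$ satisfying (a) or (b). Then there is a subsequence along which $x^k\to x^*$ and $R(x^k,Z^k)\to0$. In particular, $x^*$ is a trace-AKKT point.*

*Under (a), $x^*$ is a KKT point. The matrices $Z^k$ are bounded along this subsequence, and each of their accumulation points is a KKT multiplier at $x^*$.*

*Proof* Suppose that no such subsequence exists. Let $U$ be the ball of Proposition 1, and let $\alpha>0$ be its radius.

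If $x^k\in U$ for all large $k$, then (19) and (20) show that $b(x^k)$ is bounded above. This is impossible, since $b(x^k)\to\infty$ along a subsequence converging to $x^*$.

Hence infinitely many iterates lie outside $U$. Take $x^{k_i}\to x^*$, and let $j_i$ be the first index after $k_i$ with $x^{j_i}\notin U$. For large $i$, summing (21) over $k_i\le k<j_i$ gives

$$c\|x^{j_i}-x^{k_i}\|\le\psi(x^{j_i})+(1+1/\eta)\big(f(x^{k_i})-f(x^*)\big).$$

By (19), $\|x^{j_i}-x^*\|\to\alpha$. So a subsequence of $\{x^{j_i}\}$ converges to a point $\bar x\in U\cap\Omega$, and $\psi(\bar x)\ge c\alpha>0$. Thus $\bar x$ is an accumulation point in $\Omega^\circ$. Lemma 5 gives $\nabla f(\bar x)=0$, contrary to the choice of $U$.

This proves the first assertion. Under (a), the matrices $Z^k$ are bounded along the subsequence by (4). Each of their accumulation points $Z^*$ satisfies $Z^*\succcurlyeq0$ and $R(x^*,Z^*)=0$. □

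## 5 Algorithm implementation

Under (a), Theorem 1 allows any bounded positive definite choice of $\Lambda$. For example, the shifted multiplier update of [4, Section 5] need not commute with $G(x)$. It can be used with the second operator in (6), provided that it is kept bounded.

The remaining convergence results use the following update.

**Rule 1:** Put $u=\|\nabla f(x)\|$, $\mu=us$ and $\Lambda=\mu S^{-1}$. □

Here $\|\Lambda\|\le\operatorname{tr}\Lambda=u$ and $\gamma=m\mu=mus$. So Assumption 3 and hypothesis (b) hold automatically.

**Corollary 1** *Under Assumptions 1 and 2, every accumulation point generated with Rule 1 is a trace-AKKT point. No constraint qualification is required.*

### 5.1 Iteration complexity

From now on in this section we use Rule 1 and one more assumption.

**Assumption 4** The derivatives $\nabla f$ and $DG$ are locally Lipschitz. For some $a\ge f(x^0)$, the set $\Omega_a=\{x\in\Omega:f(x)\le a\}$ is compact and Robinson's condition holds at each of its points.

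Let $\kappa$ and $s_0$ be given by Lemma 1 for $\Omega_a$. In this subsection the constants depend only on $f$, $G$, $a$, $\sigma_1$, $\sigma_2$, $\xi$, $\eta$ and $\nu$. The quantities $s$, $u$, $\|A\|$, $\delta\le u^2/\sigma_1$ and $\|d\|\le2u/\sigma_1$ are bounded. Define

$$w=s^2+\mu=s(s+u),\qquad P(h)=S^{-1/2}(Ah)S^{-1/2},$$

and note that $w\le Cs$.

**Lemma 6** *At every iteration and for all $h\in\mathbb R^n$,*

$$M\preccurlyeq\frac{Cw}{s^2}I,\qquad \|P(h)\|^2\le\frac{C\|h\|_M^2}w,\qquad \delta\ge\frac{c\mu^2}w,\qquad \beta\le\frac Cw. \tag{23}$$

*Moreover,*

$$\hat\rho\le C\sqrt{w\delta}\ \text{ if } s\le s_0,\qquad \hat\rho\le Cw\ \text{ if } s>s_0. \tag{24}$$

*Proof* The first bound is (11) with $\|\Lambda\|\le u$. It gives $\delta\ge cu^2s^2/w=c\mu^2/w$.

By Lemma 2, $\|h\|_M^2=h^\top Bh+\mu\|P(h)\|^2$. So $\mu\|P(h)\|^2\le\|h\|_M^2$. Also $s^2\|P(h)\|^2\le\|Ah\|^2\le C\|h\|_M^2$. Adding these gives the second bound.

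Since $h^\top\nabla b=\operatorname{tr}P(h)$, taking $h=d_1$ gives $\beta\le C\sqrt{\beta/w}$, which is the fourth bound.

If $s\le s_0$, then (5) and the first bound give $\beta\ge c/w$. Hence $\hat\rho\le\sqrt{\delta/\beta}\le C\sqrt{w\delta}$. If $s>s_0$, then $\hat\rho\le1\le w/s_0^2$. □

**Lemma 7** *The accepted step satisfies*

$$t\ge c\min\Big\{1,\ \frac{\sqrt w}{\|d\|_M},\ \frac w\rho\Big\}. \tag{25}$$

*Proof* All points $x+td$ with $t\in[0,1]$ lie in a fixed ball, on which $\nabla f$ and $DG$ are Lipschitz. Since $-d^\top\nabla f\ge\frac12\sigma_1\|d\|^2$, the condition on $f$ in (15) holds for $t\le c$.

Put $\omega=t\|d\|_M/\sqrt w$ and

$$E=S^{-1/2}\big(G(x+td)-G(x)\big)S^{-1/2}.$$

By (23) and $w\le Cs$,

$$\|tP(d)\|\le C\omega,\qquad \|E-tP(d)\|\le Ct^2\|d\|^2/s\le C\omega^2.$$

For $\omega\le c$ we therefore have $\|E\|\le C\omega\le\frac12$. Then $S(x+td)=S^{1/2}(I-E)S^{1/2}\succ0$. Since $-\log(1-\tau)\le\tau+\tau^2$ for $|\tau|\le\frac12$,

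$$b(x+td)-b(x)\le\operatorname{tr}E+\|E\|^2\le t\,d^\top\nabla b+Ct^2\|d\|_M^2/w.$$

So (16) holds if, in addition, $t\le cw/\rho$. Backtracking loses at most a factor $\nu$. □

**Proposition 2** *At every iteration,*

$$b(x^+)\le b(x)-c+C\Delta/r. \tag{26}$$

*Proof* It suffices to prove either $b(x^+)\le b(x)-c$ or

$$r\le C\rho\quad\text{and}\quad\Delta\ge cr. \tag{27}$$

Indeed, (27) and (17) give $b(x^+)-b(x)+1\le C\Delta/r$.

*Case 1: the iteration is central.* Lemma 3(i) gives $r\le C\rho$. By Lemma 4, (24) and (25), we have $t\ge c\min\{1,\sqrt{w/\delta}\}$. Hence

$$\Delta\ge c\min\{\delta,\sqrt{w\delta}\}.$$

Suppose that $s>s_0$ or $s\ge u$. Then $u\le Cs$, so $cu^2\le w\le Cs^2$. By (23), $\delta\ge cu^2$. Thus $\Delta\ge cu^2\ge cr$.

Otherwise $s\le s_0$ and $s<u$. Then $w\le2\mu$, and (23) gives $\delta\ge cw$. By (24), $\Delta\ge c\sqrt{w\delta}\ge c\hat\rho\ge cr$. In both situations (27) holds.

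*Case 2: the iteration is noncentral and $\hat\rho^2\beta=\delta$.* By (23), $\hat\rho\ge c\mu$. Since $\gamma=m\mu$, Lemma 3(iii) gives $N^2\ge c\hat\rho$. We claim that also

$$wN^2\ge c\hat\rho^2.$$

If $s>s_0$ or $\hat\rho\le4\kappa\mu$, then $w\ge c\hat\rho$ and the claim follows. Otherwise (10), (23) and (5) give

$$\sqrt w\,N\ge cs\|\nabla f+\hat\rho\nabla b\|\ge c\Big(\frac{\hat\rho}{2\kappa}-\mu\Big)\ge\frac{c\hat\rho}{4\kappa}.$$

This proves the claim. Now Lemmas 4 and 7 yield

$$b(x)-b(x^+)\ge\frac{tN^2}{4\hat\rho}\ge c\min\Big\{\frac{N^2}{\hat\rho},\ \frac{\sqrt w\,N}{\hat\rho},\ \frac{wN^2}{\hat\rho^2}\Big\}\ge c.$$

*Case 3: the iteration is noncentral and $\hat\rho^2\beta<\delta$.* Here $\rho=\hat\rho=1/\ell$. Since $\det S\ge s^m$, we have $\ell\le\max\{1,m\log(1/s)\}$. If $s\le s_0$, then (24) gives

$$1\le C\sqrt s\,\max\{1,m\log(1/s)\}.$$

The right-hand side tends to zero with $s$, so $s\ge c$ in this case as well as when $s>s_0$. It follows that $w\ge c$ and $\rho\ge c$. Lemmas 3(iii) and 7 then give $N\ge c$ and $t\ge c$, so $\Delta\ge c$. Since $r\le u^2\le C$, (27) holds. □

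The function $b$ is bounded below on $\Omega_a\cap\Omega^\circ$. Summing (26) therefore gives

$$k\le C\Big(\ell(x^0)+\sum_{j<k}\frac{\Delta_j}{r_j}\Big). \tag{28}$$

**Theorem 2** *Let Assumptions 1, 2 and 4 hold, and use Rule 1. For every $\varepsilon\in(0,1]$ there is an index $k\le C(\ell(x^0)+\varepsilon^{-2})$ such that*

$$G(x^k)\prec0,\qquad Z^k\succcurlyeq0,\qquad \|\nabla_xL(x^k,Z^k)\|\le\varepsilon,\qquad |\langle Z^k,G(x^k)\rangle|\le\varepsilon^2.$$

*The constant $C$ is independent of $\varepsilon$ and of $x^0\in\Omega_a\cap\Omega^\circ$.*

*Proof* If $r_j>\varepsilon^2$ for all $j<k$, the sum in (28) is at most $(a-\min_{\Omega}f)/\varepsilon^2$. This bounds the first index with $r_k\le\varepsilon^2$. □

Thus $r\le\varepsilon^2$ is a suitable stopping test. The iteration itself uses neither $\varepsilon$, nor $\kappa$, nor any Lipschitz constant. The bound counts linear systems and derivative evaluations, but not the trial points of the line search.

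### 5.2 Convergence of the whole sequence

Let $F$ equal $f$ on $\Omega$ and $+\infty$ elsewhere, and let $\partial F$ be its limiting subdifferential. We use the following result of Bolte, Daniilidis and Lewis [7, Theorem 3.1].

*If $F$ is subanalytic and continuous on its closed domain, and $0\in\partial F(z)$, then there are $\theta\in[0,1)$ and $C$ such that $|F(y)-F(z)|^\theta\le C\operatorname{dist}(0,\partial F(y))$ for all $y\in\operatorname{dom}F$ near $z$ with $F(y)\ne F(z)$.*

If $0\notin\partial F(z)$, the same inequality holds because the graph of $\partial F$ is closed.

Suppose that $f$ and $G$ are real analytic, or that both are semialgebraic. Then $F$ is subanalytic, since $\Omega$ is defined by the signs of the principal minors of $-G$. Let $f^*=\lim f(x^k)$. By a finite covering of the compact set $\{z\in\Omega:f(z)=f^*\}$, there are $\theta\in[\frac12,1)$ and $\epsilon_0>0$ such that

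$$(f(y)-f^*)^\theta\le C\operatorname{dist}(0,\partial F(y))\quad\text{for } y\in\Omega_a \text{ with } f^*<f(y)<f^*+\epsilon_0. \tag{29}$$

The rates in part (i) below have the form found by Attouch and Bolte [5] for the proximal algorithm. The constants may now depend on the sequence.

**Theorem 3** *Let Assumptions 1, 2 and 4 hold, use Rule 1, and suppose that the sequence is infinite.*

*(i) Suppose that (29) holds, as it does for analytic or semialgebraic data. Then $\{x^k\}$ has finite length and converges to a KKT point $x^*$. If $\theta=\frac12$, then $x^k$ and $f(x^k)$ converge R-linearly. If $\theta\in(\frac12,1)$, then*

$$f(x^k)-f^*=O\big(k^{-1/(2\theta-1)}\big),\qquad \|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*(ii) Suppose that $f$ and all the functions $\langle Z,G(\cdot)\rangle$ with $Z\succcurlyeq0$ are convex. Then $f(x^k)-\min_\Omega f=O(1/k)$.*

*Proof* (i) Put $e_k=f(x^k)-f^*>0$. We first show that

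$$e_k^{2\theta}\le Cr_k. \tag{30}$$

The residuals $r_k$ are bounded, and so are the matrices $Z^k$, by (4). Hence there is $K\ge0$ such that, for $x=x^k$ and all $y\in\Omega_a$,

$$\begin{aligned}f(y)\ge L(y,Z^k)&\ge L(x,Z^k)+\nabla_xL(x,Z^k)^\top(y-x)-K\|y-x\|^2\\ &\ge f(x)-r_k-(K+\tfrac14)\|y-x\|^2.\end{aligned}$$

Let $y$ minimize $f(y)+(K+1)\|y-x\|^2$ over $\Omega$. Such a point exists and lies in $\Omega_a$, and

$$f(y)\le f(x)-(K+1)\|y-x\|^2.$$

The two inequalities give $\|y-x\|^2\le\frac43r_k$ and $f(x)-f(y)\le Cr_k$.

Moreover, $2(K+1)(x-y)\in\partial F(y)$. For large $k$, either $f(y)\le f^*$ or (29) applies. In both cases $f(y)-f^*\le Cr_k^{1/(2\theta)}$. Since $r_k$ is bounded and $2\theta\ge1$, we obtain (30) for large $k$. Enlarging $C$ gives it for all $k$.

Now $\Delta_j=e_j-e_{j+1}$, so (28) and (30) give

$$k\le C\Big(1+\int_{e_k}^{e_0}\tau^{-2\theta}\,d\tau\Big). \tag{31}$$

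If $\theta=\frac12$, then $e_k\le C\exp(-ck)$. By (17), the step lengths also decay geometrically.

If $\theta>\frac12$, then $e_k\le Ck^{-1/(2\theta-1)}$. By (17) and the Cauchy-Schwarz inequality,

$$\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|\le C\sqrt{ke_k}\le Ck^{-(1-\theta)/(2\theta-1)}.$$

Summing this over the blocks starting at $k,2k,4k,\dots$ proves finite length and the stated rate. In both cases the limit is a KKT point by Theorem 1.

(ii) Let $y$ solve (1), and now put $e_k=f(x^k)-f(y)$. By convexity of $L(\cdot,Z^k)$,

$$f(y)\ge L(y,Z^k)\ge f(x^k)-r_k-\sqrt{r_k}\,\|x^k-y\|.$$

Since $\Omega_a$ and $r_k$ are bounded, (30) holds with $\theta=1$. Then (31) gives $e_k\le C/k$. □

In the convex case Robinson's condition is automatic, because $G(x)+DG(x)(x^0-x)\preccurlyeq G(x^0)\prec0$. In particular, for every strictly feasible linear semidefinite program with a compact initial level set, the iterates generated with Rule 1 converge to a solution, whatever its degeneracy.

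## 6 An example for the original algorithm

The algorithm of [4] uses the first operator in (6) and the right-hand side $-I$ in (9). When $d_1^\top\nabla f\le0$, it takes $\rho=\varphi\|d_0\|^2$. Its line search imposes only (15). We use the values $\varphi=1$ and $\eta=0.1$ from the experiments in [4].

**Example 1.** Let $n=2$, $m=1$, $x=(y,z)$ and

$$f(y,z)=\tfrac94y^2+\tfrac12(z-1)^2,\qquad G(y,z)=2y^2-z.$$

The problem is convex and its only KKT point is $(0,1)$. The origin is stationary, with multiplier $-1$. The level sets are compact and $\nabla G$ never vanishes. With $B=I$ and $\Lambda=1$, all seven assumptions of [4] hold.

**Proposition 3** *In Example 1, there is a curve of strictly feasible initial points from which the algorithm of [4], with the choices above, converges to the origin.*

*Proof* Use the coordinates $(y,s)$, where $s=z-2y^2$, and put $D=1+16y^2+s$. Solving the two linear systems gives

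$$d_0+\rho d_1=\Big(-\frac y2,\,-z\Big)-\frac{2s+\rho}D\,(4y,\,-1),\qquad d_1^\top\nabla f=-1+\frac{2s}D.$$

Let $O_j$ denote terms of order at least $j$ in $(y,s)$. Near the origin $d_1^\top\nabla f<0$ and $d_0=(-y/2,s)+O_2$. So

$$\rho=\|d_0\|^2=\tfrac14y^2+s^2+O_3.$$

The full step $x\mapsto x+d$ therefore extends to an analytic map near the origin, given by

$$y^+=\tfrac12y+O_2,\qquad s^+=2s-s^2-\tfrac14y^2+O_3.$$

Its derivative at the fixed point $0$ is $\operatorname{diag}(\frac12,2)$. By the stable manifold theorem for a hyperbolic fixed point [17], there is a smooth local curve $s=h(y)$, with $h(0)=h'(0)=0$, which is mapped into itself and whose orbits converge to $0$.

Write $h(y)=\alpha y^2+O(y^3)$. Invariance gives $\alpha/4=2\alpha-\frac14$, so $\alpha=\frac17$. Hence the curve is strictly feasible for small $y\ne0$. At such points $d_0\ne0$ and $y^+\ne0$.

It remains to check that $t=1$ is accepted. On the curve,

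$$z=\tfrac{15}7y^2+O(y^3),\qquad f=\tfrac12+\tfrac3{28}y^2+O(y^3).$$

Therefore

$$f(x+d)-f(x)=-\tfrac9{112}y^2+O(y^3),\qquad d^\top\nabla f=-\tfrac9{14}y^2+O(y^3).$$

The ratio of these quantities tends to $\frac18>\eta$. So (15) holds with $t=1$ for all small $y\ne0$, and the iterates follow the curve to the origin. □

By Theorems 1 and 3, the algorithm of Section 3.1 converges to $(0,1)$ on this example from every strictly feasible point. This holds both for $\Lambda=1$ and for Rule 1.

## 7 Conclusions

The stationarity theorem of [4] cannot be upgraded to a KKT theorem for the original iteration. For the modified iteration, which still solves two linear systems per step, Robinson's condition at an accumulation point suffices for the KKT conditions. Rule 1 gives the trace-AKKT condition with no constraint qualification. Under Assumption 4 it also gives an $O(\varepsilon^{-2})$ iteration bound and, for analytic or semialgebraic data, convergence of the whole sequence. Equality constraints, superlinear convergence and numerical performance have not been studied here.
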